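# Strong Converse Thresholds for Testing Against Independence with Independent Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider testing against independence in a network of non-cooperating sensors and decision centers, where the sensors observe mutually independent finite memoryless sources. Each sensor reaches a given subset of the centers over a common link and individual links. For one sensor and two centers, Hamad, Sarkiss, and Wigger proved a strong converse when the two type-I error thresholds sum to less than one. We determine exactly how far this condition can be relaxed. In any network, the strong converse holds for all such sources and all rates if and only if the thresholds lie in the region of the variable version of the Lovász local lemma. For every threshold vector outside this region we construct a source for which it fails. For example, among networks in which each center hears at most $d\ge2$ sensors and each sensor reaches at most $\Delta\ge2$ centers, the largest common threshold that guarantees a strong converse is $(d-1)^{d-1}/((\Delta-1)d^d)$, with no restriction on the size of the network. The proof rests on a single-letter characterization of the exponents region for all thresholds, which we obtain under both maximum and expected rate constraints.**

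***Index Terms*—Distributed hypothesis testing, error exponents, strong converse, rate-sharing, Lovász local lemma.**

## I. Introduction

We study decision centers that test whether their own observations are independent of the observations at remote sensors. The sensors communicate over rate-limited links. Each center wants the largest exponential decay of its type-II error probability, while keeping its type-I error probability below a threshold $\epsilon_i$. A *strong converse* states that, under maximum-rate constraints, these thresholds give no better exponents than vanishing type-I errors.

With one sensor and one center, the strong converse holds for every threshold below one [1]. With two centers, the sensor can choose at random which center to serve, and let the other raise a false alarm. Tian and Chen [2] showed for successive refinement that this makes $\epsilon_1+\epsilon_2=1$ a critical line. The same line appears in the two-hop converse of [3], although multi-hop Markov networks satisfy a strong converse at all thresholds [4].

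The work closest to ours is that of Hamad, Sarkiss, and Wigger [5], on the one-sensor two-center network of [6]. Under expected-rate constraints, which were introduced in [7], they showed that it is optimal to *share the rate* among randomly chosen variants of a coding scheme. Under maximum-rate constraints they proved a strong converse for $\epsilon_1+\epsilon_2<1$. This condition comes from a union bound, which guarantees that some sensor observations are good for both centers. Several sensors reporting to a single center were studied in [8], [9], and with cooperation and expected-rate constraints in [10].

For $K$ centers with equal thresholds, a union bound reaches only up to $1/K$. We show that when the sensors are independent, the correct condition is instead that of the Lovász local lemma [11], [12], in its variable version [13]. Our results are the following.

- We characterize the exponents region of every network with independent sensors, for all thresholds and both types of rate constraints (Theorem 1). The dependence of a center's observation on the sensors is arbitrary.
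- We prove that the strong converse holds throughout the local lemma region, and we construct a counterexample at every point outside it (Theorem 2).
- We show that some assumption on the sensors is needed. If they may be dependent, then in any connected network the strong converse can fail as soon as $\sum_i\epsilon_i\ge1$ (Proposition 1).

The converse in [5] changes measure to the set of good observations, as in [14]. With several sensors this set need not be a product, so conditioning on it can couple the sensors. We first let each sensor partition its own observations into a bounded number of classes, and we change measure only to products of classes. The partition comes from a sampling argument in the spirit of weak regularity [15], and it plays the role that wringing plays for multiple-access channels [16]. For the counterexample, we build a source that forces each sensor to commit to exactly one of $k$ descriptions. An arbitrary system of events can then be encoded in the centers' observations.

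*Notation:* Logarithms are binary, $[k]=\{1,\dots,k\}$, and $h_b$ is the binary entropy function. The length of a bit-string $\mathsf M$ is $\mathrm{len}(\mathsf M)$. For a tuple $c$ and an index set $\mathcal N$ we write $c_{\mathcal N}=(c_s)_{s\in\mathcal N}$. A scalar added to a vector is added to each entry. Typicality is as in [17].

## II. System Model

A *network* $G$ is a bipartite graph, without isolated vertices, between sensors $s\in[S]$ and centers $i\in[K]$. Center $i$ hears the sensors in $\mathcal N_i$, and sensor $s$ reaches the centers in $\mathcal K_s$.

Sensor $s$ observes $X_s^n$ and center $i$ observes $Y_i^n$. The observations are i.i.d. over time with pmf

$$
\begin{aligned}
\text{under }\mathcal H=0:&\quad P_{X_1\cdots X_S}\cdot P_{Y_1\cdots Y_K|X_1\cdots X_S},\\
\text{under }\mathcal H=1:&\quad P_{X_1\cdots X_S}\cdot P_{Y_1\cdots Y_K},
\end{aligned}
$$

where $P_{Y_1\cdots Y_K}$ is the marginal under $\mathcal H=0$. All alphabets are finite, each $P_{X_s}$ and $P_{Y_i}$ has full support, and no $X_s$ is constant. Except in Proposition 1, the sensors are *independent*:

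$$P_{X_1\cdots X_S}=P_{X_1}\cdots P_{X_S}.\tag{1}$$

As functions of $X_s^n$, sensor $s$ computes a common message $\mathsf M_{s,0}$ for all centers in $\mathcal K_s$ and an individual message $\mathsf M_{s,i}$ for each $i\in\mathcal K_s$. For all $s$ and $j\in\{0\}\cup\mathcal K_s$, these bit-strings obey either the *maximum-rate* constraints

$$\max\mathrm{len}(\mathsf M_{s,j})\le nR_{s,j}+o(n),\tag{2}$$

or the *expected-rate* constraints

$$\mathbb E[\mathrm{len}(\mathsf M_{s,j})]\le nR_{s,j}+o(n).\tag{3}$$

The $o(n)$ terms allow flag bits on links of rate zero.

Center $i$ forms a guess $\hat{\mathcal H}_i$ from $Y_i^n$ and $(\mathsf M_{s,0},\mathsf M_{s,i})_{s\in\mathcal N_i}$. Its error probabilities are

$$\alpha_{i,n}=\Pr[\hat{\mathcal H}_i=1\mid\mathcal H=0],\qquad \beta_{i,n}=\Pr[\hat{\mathcal H}_i=0\mid\mathcal H=1].$$

They depend on the source only through the law of $(X_{\mathcal N_i},Y_i)$. We may therefore assume that under $\mathcal H=0$ the $Y_i$ are the outputs of independent channels $W_i=P_{Y_i|X_{\mathcal N_i}}$.

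**Definition 1.** For rates $\mathbf R$ and thresholds $\boldsymbol\epsilon\in[0,1)^K$, the *exponents region* $\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)$ is the set of $\boldsymbol\theta\in[0,\infty)^K$ for which some sequence of codes satisfies (2) and

$$\limsup_{n\to\infty}\alpha_{i,n}\le\epsilon_i,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\beta_{i,n}}\ge\theta_i,\qquad i\in[K].$$

The region $\mathcal E^*(\mathbf R,\boldsymbol\epsilon)$ is defined with (3) in place of (2). The *strong converse holds at* $\boldsymbol\epsilon$ if $\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)=\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$ for all $\mathbf R$.

## III. Main Results

### A. The Exponents Regions

**Definition 2.** A *strategy* consists of a time-sharing variable $T$, *labels* $C=(C_1,\dots,C_S)$, and auxiliaries $U_s=(U_{s,0},(U_{s,i})_{i\in\mathcal K_s})$. All have finite alphabets, each $P_{C_s}$ has full support, and the joint pmf is

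$$P_T\prod_s\big(P_{C_s}P_{X_s}P_{U_s|X_sTC_s}\big)\prod_iW_i .$$

With $V_i=(U_{s,0},U_{s,i})_{s\in\mathcal N_i}$, its rates and exponents are

$$
\begin{aligned}
r_{s,0}(c_s)&=I(U_{s,0};X_s\mid T,C_s=c_s),\\
r_{s,i}(c_s)&=I(U_{s,i};X_s\mid U_{s,0},T,C_s=c_s),\\
e_i(c)&=I(V_i;Y_i\mid T,C=c).
\end{aligned}
$$

Note that $e_i(c)$ depends only on $c_{\mathcal N_i}$.

**Theorem 1.** *Assume (1). A nonnegative vector $\boldsymbol\theta$ lies in $\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)$ if and only if some strategy satisfies*

$$\Pr[e_i(C)<\theta_i]\le\epsilon_i\quad\text{for all }i,\tag{4}$$

$$r_{s,j}(c_s)\le R_{s,j}\quad\text{for all }s,j,c_s.\tag{5}$$

*It lies in $\mathcal E^*(\mathbf R,\boldsymbol\epsilon)$ if and only if some strategy satisfies (4) and*

$$\mathbb E[r_{s,j}(C_s)]\le R_{s,j}\quad\text{for all }s,j.\tag{6}$$

*Proof:* See Section IV for the converse and Appendix A for achievability. ∎

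The label $C_s$ is the variant that sensor $s$ uses for the whole block. The time-sharing variable is common to all sensors, whereas the labels are independent. For $S=1$ and $K=2$, merging by time-sharing the labels that serve the same centers gives [5, Theorem 1].

The region $\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$ is described by the strategies with constant labels. Absorbing $C$ into $T$ thus shows that $\boldsymbol\theta\in\mathcal E^*(\mathbf R,\boldsymbol\epsilon)$ implies $((1-\epsilon_i)\theta_i)_i\in\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$.

### B. The Exact Range of the Strong Converse

**Definition 3.** The *local lemma region* $\mathcal L(G)$ is the set of $\boldsymbol\epsilon\in[0,1)^K$ with the following property. Whenever $C_1,\dots,C_S$ are independent finite random variables, and each $E_i$ is an event determined by $C_{\mathcal N_i}$ with $\Pr[E_i]\le\epsilon_i$, we have $\Pr[E_1\cup\dots\cup E_K]<1$.

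This region is studied in [13]. It contains Shearer's region [12] for the graph that joins centers with a common sensor, and it can be strictly larger.

**Theorem 2.** *Let $G$ be any network and $\boldsymbol\epsilon\in[0,1)^K$.*

*a) If $\boldsymbol\epsilon\in\mathcal L(G)$, the strong converse holds at $\boldsymbol\epsilon$ for every source satisfying (1).*

*b) If $\boldsymbol\epsilon\notin\mathcal L(G)$, it fails at $\boldsymbol\epsilon$ for some source satisfying (1), even with all individual rates equal to zero.*

*Proof:* For a), let $\boldsymbol\theta\in\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)$ and take a strategy satisfying (4) and (5). Apply Definition 3 to the events $\{e_i(C)<\theta_i\}$. It gives a tuple $c$ with $e_i(c)\ge\theta_i$ for all $i$. Fixing the labels to $c$ preserves (5), so $\boldsymbol\theta\in\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$. Part b) is proved in Section V. ∎

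Known evaluations of $\mathcal L(G)$, and routine extensions of them, now give sharp strong converse thresholds.

**Corollary 1.** *The strong converse holds at $\boldsymbol\epsilon$ for all sources satisfying (1) under the following conditions, each of which is necessary and sufficient.*

*a) One sensor and $K$ centers: $\sum_i\epsilon_i<1$.*

*b) A tree, rooted at any sensor: the recursion*

$$x_s=\sum_{i\text{ child of }s}y_i,\qquad y_i=\frac{\epsilon_i}{\prod_{s\text{ child of }i}(1-x_s)},\tag{7}$$

*run from the leaves, gives $x_s<1$ at every sensor.*

*c) A line of $K\ge2$ centers, with $\mathcal K_s=\{s,s+1\}$ for $s\in[K-1]$ and a common threshold $\epsilon$:*

$$\epsilon<\frac1{4\cos^2(\pi/(K+2))}.$$

*d) Three sensors and three centers, each hearing a different pair: $\epsilon_i<(1-\epsilon_j)(1-\epsilon_l)$ whenever $\{i,j,l\}=\{1,2,3\}$.*

*e) Simultaneously all networks with $|\mathcal N_i|\le d$ and $|\mathcal K_s|\le\Delta$, where $d,\Delta\ge2$, and a common threshold $\epsilon$:*

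$$\epsilon\le\epsilon^*(d,\Delta):=\frac{(d-1)^{d-1}}{(\Delta-1)\,d^d}.$$

*Proof:* See Appendix C. ∎

For $K=2$, the sufficiency in a) is [5, Theorem 2].

**Example 1.** Take the line with three centers and place an independent uniform bit on each of its four edges. Under $\mathcal H=0$, each terminal observes the bits on its edges. Each sensor has a common link of rate one and no individual links. With vanishing type-I errors, $\theta_1+\theta_2+\theta_3\le2$ (see (22) below). By Corollary 1c), this bound persists for all $\epsilon<(3-\sqrt5)/2\approx0.382$, whereas the union bound stops at $1/3$.

Now let each sensor send the bits it shares with the middle center with probability $\epsilon$, and its other bits otherwise. Each outer center is left unserved with probability $\epsilon$, and the middle center with probability $(1-\epsilon)^2$. These agree at $\epsilon=(3-\sqrt5)/2$, so at this threshold the exponents $(1,1,1)$ are achievable.

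### C. Dependent Sensors

**Proposition 1.** *Let $G$ be connected and let $\boldsymbol\epsilon\in[0,1)^K$ satisfy $\sum_i\epsilon_i\ge1$. If (1) is not required, there is a source for which the strong converse fails at $\boldsymbol\epsilon$.*

*Proof:* See Appendix D. ∎

We do not prove any strong converse for dependent sensors.

## IV. Converse Proof to Theorem 1

The main step turns an arbitrary code into a strategy.

**Lemma 1.** *Assume (1), $|\mathcal N_i|\le d$, $|\mathcal K_s|\le\Delta$, and that all values of the pmfs $P_{X_s}$ and $P_{Y_i}$ are at least $p>0$. For each $\delta\in(0,1)$ there is an $n_0=n_0(\delta,d,\Delta,p)$ with the following property. For any code of blocklength $n\ge n_0$ with $\beta_{i,n}\le2^{-n\theta_i}$ for all $i$, there are functions $C_s=C_s(X_s^n)$ and a strategy, whose labels have the law of these functions, such that for all $s,j,c_s,i$,*

$$r_{s,j}(c_s)\le\tfrac1nH(\mathsf M_{s,j}\mid C_s=c_s)+\delta,\tag{8}$$

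$$\Pr[e_i(C)<\theta_i-7\delta]\le\alpha_{i,n}+3\delta.\tag{9}$$

*Proof:* See Appendix B. ∎

**Lemma 2.** *For a fixed source, the set of triples $(\mathbf R,\boldsymbol\epsilon,\boldsymbol\theta)$ for which some strategy satisfies (4) and (5) is closed. The same holds for (4) and (6).*

*Proof:* We first bound all alphabets in terms of $G$ and the source alphabets, by applying Carathéodory's theorem four times.

1. The probabilities in (4) and the expectations in (6) are linear in each $P_{C_s}$. We can preserve them while bounding the supports of the labels, one sensor at a time. This also preserves (5).
2. There is now a bounded number of quantities $r_{s,j}(c_s)$ and $e_i(c)$. They are linear in $P_T$, so we can bound the support of $T$.
3. Fix $s$ and values of $(T,C_s)$, and hold fixed the conditional law of $(X_s,U_s)$ given $U_{s,0}$. The pmf of $X_s$, the entropies $H(X_s|U_{s,0})$ and $H(X_s|U_{s,0},U_{s,i})$, and the entropies $H(Y_i|V_i)$ for all values of the other labels are linear in the pmf of $U_{s,0}$. So we can bound its support.
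4. We may take the $U_{s,i}$, $i\in\mathcal K_s$, conditionally independent given $(X_s,U_{s,0},T,C_s)$. The previous argument then bounds the support of each $U_{s,i}$ given each value of $(U_{s,0},T,C_s)$.

Now take a convergent sequence of triples, with strategies on bounded alphabets. Along a subsequence, the alphabets and the sets $\{c:e_i(c)<\theta_i\}$ are constant, and all pmfs and test channels converge. By continuity, the limit strategy satisfies the limit constraints. Labels of limiting probability zero are deleted. ∎

To prove the converse, take a sequence of codes achieving $\boldsymbol\theta$. For large $n$, Lemma 1 applies with $\boldsymbol\theta-\delta$ in place of $\boldsymbol\theta$. Under (2),

$$H(\mathsf M_{s,j}\mid C_s=c_s)\le\max\mathrm{len}(\mathsf M_{s,j})+1\le nR_{s,j}+o(n).$$

Under (3), write $\bar L=\mathbb E[\mathrm{len}(\mathsf M_{s,j})]$. The length has entropy at most $\log(e(1+\bar L))$, so

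$$H(\mathsf M_{s,j}\mid C_s)\le \bar L+\log\big(e(1+\bar L)\big)\le nR_{s,j}+o(n).$$

In both cases we obtain a strategy for the triple $(\mathbf R+2\delta,\boldsymbol\epsilon+4\delta,\boldsymbol\theta-8\delta)$. Let $\delta\downarrow0$ and apply Lemma 2. ∎

*Remark:* The blocklength $n_0$ does not depend on $S$ or $K$. Consider the networks of Corollary 1e), and a code with $n\ge\max\{n_0,1/\delta\}$ and message lengths at most $nR_{s,j}$. If $\alpha_{i,n}\le\epsilon^*(d,\Delta)-3\delta$ and $\beta_{i,n}\le2^{-n\theta_i}$ for all $i$, then the positive part of $\boldsymbol\theta-7\delta$ lies in $\mathcal E^*_{\rm fix}(\mathbf R+2\delta,\mathbf 0)$, however large the network is.

## V. Proof of Theorem 2b)

Let $\boldsymbol\epsilon\notin\mathcal L(G)$, and take variables $C_s$ and events $E_i$ violating Definition 3. After deleting values of probability zero and splitting values, every $C_s$ has full support on the same set $[k]$, with $k\ge2$. We view $E_i$ as a subset of $[k]^{\mathcal N_i}$. Then

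$$\Pr[C_{\mathcal N_i}\in E_i]\le\epsilon_i,\quad\text{and every }c\in[k]^S\text{ has }c_{\mathcal N_i}\in E_i\text{ for some }i.\tag{10}$$

Each sensor will observe $k$ strings and have enough rate to send one. Center $i$ will gain a bonus when it learns a combination of strings outside $E_i$. A sensor could, however, send several strings at some time instants and none at others. To make this unprofitable, we let the strings be noisy copies of a hidden string that the centers also query.

### A. The Source

Let $Z$ be a uniform bit, and let $B_1,\dots,B_k$ be the outputs of independent binary symmetric channels with input $Z$ and crossover probability $1/3$. Put

$$g(j)=I(B_1\cdots B_j;Z),\qquad h(j)=H(B_1\cdots B_j)=g(j)+j\,h_b(1/3),$$

and define the positive constants

$$
\begin{gathered}
\lambda=2^{-k},\qquad \iota=\tfrac12I(B_1;B_2),\qquad \kappa=\lambda\iota k^{-S},\\
w=h_b(1/3)-\lambda(1-\iota),\qquad \nu=g(1)+w=1-\lambda+\lambda\iota .
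\end{gathered}
$$

Since the $B_j$ are exchangeable, the sequence $h(j)-(1-\iota)j$ is concave. Its values at $j=0,1,2$ are $0,\iota,0$. Hence for $0\le j\le k$,

$$g(j)+wj-(1-\lambda)h(j)=\lambda\big(h(j)-(1-\iota)j\big)\le\lambda\iota\,\mathbb 1\{j=1\}.\tag{11}$$

Let $m$ be a large integer. A single source letter $X_s$ is a binary $m\times k$ matrix. Its rows $X_s[l]$ come with hidden bits $Z_s[l]$, and the pairs $(Z_s[l],X_s[l])$ are independent copies of $(Z,(B_1,\dots,B_k))$ over all $s$ and $l$. The columns of $X_s$ are denoted $A_{s,1},\dots,A_{s,k}$. Each is uniform on $\mathbb F_2^m$.

A *parity query* to a bit-string $A$ returns $(v,\langle v,A\rangle)$, where $v$ is an independent uniform nonzero vector. To generate $Y_i$, draw one of the following queries with probability proportional to its weight, independently of everything else. The letter $Y_i$ consists of the query and its answer.

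| Query | One for each | Weight |
|---|---|---|
| the bit $Z_s[l]$ | $s\in\mathcal N_i$, $l\in[m]$ | $1/m$ |
| a parity of $A_{s,a}$ | $s\in\mathcal N_i$, $a\in[k]$ | $w$ |
| a parity of $(A_{s,c_s})_{s\in\mathcal N_i}$ | $c\in[k]^{\mathcal N_i}\setminus E_i$ | $\kappa$ |

Let $\Lambda_i$ be the total weight. Set $R_{s,0}=m$, $R_{s,i}=0$, and

$$\theta_i=\big(|\mathcal N_i|\,\nu+\kappa\big)/\Lambda_i .$$

The strategy with labels $C_s$, with $U_{s,0}=A_{s,C_s}$, and with constant $T$ and $U_{s,i}$ satisfies (5). If $c_{\mathcal N_i}\notin E_i$, the three rows of the table contribute at least $|\mathcal N_i|g(1)$, $|\mathcal N_i|w$, and $\kappa$ to $\Lambda_ie_i(c)$. By (10) and Theorem 1, $\boldsymbol\theta\in\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)$.

### B. Vanishing Type-I Errors

We show that $\boldsymbol\theta\notin\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$ for large $m$, using two standard estimates.

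First, let $A$ be uniform on $\mathbb F_2^N$ and let $U$ be any finite random variable. The inequality $1-h_b(\frac{1-x}2)\le x^2$ and Parseval's identity bound the information about a parity query:

$$I(U;\langle v,A\rangle\mid v)\le\mathbb E\,\frac{2^N\sum_aP_{A|U}(a|U)^2-1}{2^N-1}\le\mathbb E\max_aP_{A|U}(a|U).\tag{12}$$

Second, every transition probability from $B=(B_1,\dots,B_k)$ to $Z$ is at least $1/(1+2^k)\ge\lambda/2$. This channel can therefore be realized so that, with probability $\lambda$, it ignores its input. Revealing whether it does so gives

$$I(U;Z\mid D)\le(1-\lambda)I(U;B\mid D)\quad\text{whenever }(U,D)\to B\to Z.\tag{13}$$

Take any strategy with constant labels that satisfies (5). Below, $o(1)$ tends to zero as $m\to\infty$, uniformly over such strategies. The individual rates are zero, so the conditional law of $X_{\mathcal N_i}$ given $(V_i,T)$ is $\prod_{s\in\mathcal N_i}P_{X_s|U_{s,0}T}$.

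Let $\hat A_{s,a}$ be a most likely value of $A_{s,a}$ given $(U_{s,0},T)$, and let

$$J_s=\{a\in[k]:\hat A_{s,a}=A_{s,a}\}$$

be the set of correctly guessed columns. The tuple of modes is a mode of a product pmf, so (12) yields

$$\Lambda_ie_i\le\sum_{s\in\mathcal N_i}\Gamma_s+\kappa\,\mathbb E\,\Big|\Big(\prod_{s\in\mathcal N_i}J_s\Big)\setminus E_i\Big|,\tag{14}$$

where

$$\Gamma_s=\frac1m\sum_{l=1}^mI(U_{s,0},T;Z_s[l])+w\,\mathbb E|J_s|.$$

We claim that

$$\Gamma_s\le\nu-\lambda\iota\Pr[|J_s|\ne1]+o(1).\tag{15}$$

To prove this, drop the index $s$ and put $U'=(U_0,T,J)$. Let $D_l$ consist of $J$ and the entries of the row $X[l]$ in the columns $J$. Then $D_l$ is a function of $U'$, and $U'\to X[l]\to Z[l]$. By the chain rule and (13),

$$I(U';Z[l])-(1-\lambda)I(U';X[l])\le I(D_l;Z[l])-(1-\lambda)I(D_l;X[l]).\tag{16}$$

The right-hand side is a continuous function of the pmf of $(J,X[l])$, on an alphabet that does not depend on $m$. At the product of the two marginals, this function equals

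$$\Xi:=\mathbb E\big[g(|J|)-(1-\lambda)h(|J|)\big].$$

The rows are independent, so

$$\sum_lI(J;X[l])\le H(J)\le k,\qquad \sum_lI(U';X[l])\le I(U';X)\le m+k .$$

By the first bound, Pinsker's inequality, and uniform continuity, the right-hand side of (16) averages over $l$ to $\Xi+o(1)$. The second bound then gives

$$\Gamma\le1-\lambda+\Xi+w\,\mathbb E|J|+o(1).$$

By (11), this is at most $1-\lambda+\lambda\iota\Pr[|J|=1]+o(1)$, which is (15).

Let $\hat C_s$ be the element of $J_s$ if $|J_s|=1$, and let $\hat C_s=1$ otherwise. The cardinality in (14) is at most

$$\mathbb 1\{\hat C_{\mathcal N_i}\notin E_i\}+k^S\sum_{s\in\mathcal N_i}\mathbb 1\{|J_s|\ne1\}.$$

Since $\kappa k^S=\lambda\iota$, the contribution of the second term is cancelled by the penalty in (15). Thus

$$\Lambda_ie_i\le\Lambda_i\theta_i-\kappa\Pr[\hat C_{\mathcal N_i}\in E_i]+o(1),\qquad i\in[K].$$

By (10), some center has $\Pr[\hat C_{\mathcal N_i}\in E_i]\ge1/K$. The constant $\kappa$ does not depend on $m$, so for large $m$ this center has $e_i<\theta_i$. By Theorem 1, $\boldsymbol\theta\notin\mathcal E^*_{\rm fix}(\mathbf R,\mathbf 0)$. ∎

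## Appendix A: Achievability Proof for Theorem 1

### A. The Scheme

Each sensor independently applies the rate-sharing of [5] to standard typicality-based codes [6], [18]. Fix a strategy satisfying (4), and fix $\delta>0$.

Sensor $s$ computes a label from its last $\lceil\sqrt n\rceil$ samples. The largest probability of such a sample string tends to zero, so the law of the label can be made to converge to $P_{C_s}$. Coding uses the remaining $n'$ samples and a fixed sequence $t^{n'}$ whose type converges to $P_T$.

For each sensor $s$ and label $c_s$, draw an independent superposition codebook conditionally on $t^{n'}$. It has codewords for $U_{s,0}$ at rate $r_{s,0}(c_s)+\delta$. For each of these and each $i\in\mathcal K_s$, it has satellite codewords for $U_{s,i}$ at rate $r_{s,i}(c_s)+\delta$.

Using the codebook of its label, the sensor selects the first codeword that is jointly typical with $(t^{n'},X_s^{n'})$. For each $i$, it then selects the first satellite that is jointly typical with these three sequences. It sends the indices over the respective links. The common message also carries the label and a flag indicating whether a search failed.

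Center $i$ learns $c_{\mathcal N_i}$. It declares $0$ if and only if $e_i(c)\ge\theta_i$, none of its sensors reports a failure, and its codewords are jointly typical with $(t^{n'},Y_i^{n'})$ under $P_{TV_iY_i|C=c}$. The typicality parameters are chosen small compared with $\delta$, and increasing from one stage to the next.

### B. Analysis

Fix $c$ and $i$ with $e_i(c)\ge\theta_i$, and average over the codebooks. By the covering lemma [17], the searches succeed with probability tending to one.

The source and codeword sequences of different sensors are independent. For each sensor, their joint law is invariant under the permutations of time that preserve $t^{n'}$. By Chebyshev's inequality, independently and uniformly permuted sequences have a joint type close to the product of their types, with probability tending to one. Applying this separately for each value of $T$ shows that the sequences of all sensors in $\mathcal N_i$ are jointly typical.

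Under $\mathcal H=0$, the conditional typicality lemma [17] now shows that center $i$ declares $0$ with probability tending to one. There are finitely many pairs $(c,i)$, so one choice of codebooks works for all of them. By (4), $\limsup_n\alpha_{i,n}\le\epsilon_i$.

Under $\mathcal H=1$, the sequence $Y_i^n$ is independent of all messages. Given any messages, it passes the typicality test with probability at most $2^{-n'(e_i(c)-\delta)}$. Hence $\beta_{i,n}\le2^{-n'(\theta_i-\delta)}$.

Under label $c_s$, the message $\mathsf M_{s,j}$ has length at most $n(r_{s,j}(c_s)+\delta)+O(1)$. Let $\delta\downarrow0$ slowly with $n$. Then (5) gives (2), and (6) gives (3). ∎

## Appendix B: Proof of Lemma 1

All probabilities are under $\mathcal H=0$. The term $o(1)$ tends to zero as $n\to\infty$, at a speed that depends only on $(\delta,d,\Delta,p)$. The source alphabets have at most $1/p$ letters.

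### A. A Score Determined by the Sensors

Fix a center $i$, and drop its index from $Y_i$ and $W_i$. Let $\mathsf M$ be the tuple of messages it receives, and let $\mathbf X_t=(X_{s,t})_{s\in\mathcal N_i}$. Define the random pmfs

$$
\begin{aligned}
\pi^i_{s,t}(x)&=\Pr[X_{s,t}=x\mid\mathsf M_{s,0},\mathsf M_{s,i},X_s^{t-1}],\\
q_t(y)&=\sum_{\mathbf x}W(y|\mathbf x)\prod_{s\in\mathcal N_i}\pi^i_{s,t}(x_s).
\end{aligned}
$$

Each $\pi^i_{s,t}$ is a function of $X_s^n$ alone. By (1) and memorylessness,

$$q_t(y)=\Pr[Y_t=y\mid\mathsf M,\mathbf X^{t-1},Y^{t-1}].$$

Consider the product

$$\prod_{t=1}^n\frac{P(Y_t\mid\mathsf M,Y^{t-1})}{q_t(Y_t)}=\frac{P(Y^n\mid\mathsf M)}{\prod_tq_t(Y_t)} .$$

Given $(\mathsf M,\mathbf X^{t-1},Y^{t-1})$, its first $t-1$ factors are determined and its $t$-th factor has mean at most one. The product thus has mean at most one, and it exceeds $2^{n\delta}$ with probability at most $2^{-n\delta}$.

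Under $\mathcal H=1$ the pair $(\mathsf M,Y^n)$ has law $P_{\mathsf M}P_Y^n$. Therefore

$$\Pr\big[\hat{\mathcal H}_i=0,\ P(Y^n|\mathsf M)<2^{n(\theta_i-\delta)}P_Y^n(Y^n)\big]\le2^{n(\theta_i-\delta)}\beta_{i,n}\le2^{-n\delta}.$$

Together, the two estimates give

$$\Pr\Big[\frac1n\sum_t\log\frac{q_t(Y_t)}{P_Y(Y_t)}<\theta_i-2\delta\Big]\le\alpha_{i,n}+2\cdot2^{-n\delta}.\tag{17}$$

Put

$$\ell_t(y)=\log\Big(\delta+\frac{q_t(y)}{P_Y(y)}\Big),\qquad F_i=\frac1n\sum_{t=1}^n\sum_yW(y|\mathbf X_t)\,\ell_t(y).$$

Then $\ell_t(Y_t)$ is at least the $t$-th summand in (17), and $|\ell_t|\le b:=\log(2/(\delta p))$. Given $\mathbf X^n$, the functions $\ell_t$ are fixed and the $Y_t$ are independent. So $\frac1n\sum_t\ell_t(Y_t)$ has conditional mean $F_i$ and conditional variance at most $b^2/n$. By Chebyshev's inequality,

$$\Pr[F_i<\theta_i-3\delta]\le\alpha_{i,n}+o(1).\tag{18}$$

### B. The Labels

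The $t$-th summand of $F_i$ is a fixed function of $(X_{s,t},\pi^i_{s,t})_{s\in\mathcal N_i}$. It is Lipschitz in the pmfs $\pi^i_{s,t}$, with a constant depending only on $(\delta,d,p)$. We can thus round these pmfs to finite sets of pmfs, of sizes depending only on $(\delta,d,p)$, while changing each summand by at most $\delta^2/2$.

Draw $L=\lceil4b^2/\delta^4\rceil$ independent uniform times in $[n]$, and let $\hat F_i$ be the average of the rounded summands at these times. For any fixed observations, the mean squared difference between $\hat F_i$ and the average of all rounded summands is at most $b^2/L\le\delta^4/4$. Hence some deterministic choice of the times, which we now fix for each $i$, gives

$$\mathbb E[(F_i-\hat F_i)^2]\le\delta^4 .$$

Let $C_s$ list the letter $X_{s,t}$ and the rounded pmf $\pi^i_{s,t}$, for each $i\in\mathcal K_s$ and each time $t$ chosen for $i$. It is a function of $X_s^n$ with at most $Q=Q(\delta,d,\Delta,p)$ values. By (1), the $C_s$ are independent.

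Put $\bar F_i(c)=\mathbb E[F_i\mid C=c]$. Since $\hat F_i$ is a function of $C$, we also have $\mathbb E[(F_i-\bar F_i(C))^2]\le\delta^4$. With (18) and Chebyshev's inequality,

$$\Pr[\bar F_i(C)<\theta_i-4\delta]\le\alpha_{i,n}+\delta+o(1).\tag{19}$$

### C. The Strategy

Let $T$ be uniform on $[n]$ and independent of everything else. Call a label $c_s$ *rare* if its probability is below $\delta/(dQ)$. For rare labels we take constant auxiliaries, so that (8) holds. The probability that some sensor in $\mathcal N_i$ has a rare label is at most $\delta$.

For any other label, let $\tilde P$ be the conditional law, given $C_s=c_s$, of

$$T,\qquad X_{s,T},\qquad U_{s,0}=(\mathsf M_{s,0},X_s^{T-1}),\qquad U_{s,i}=\mathsf M_{s,i}.$$

For this label the strategy uses the test channel $\tilde P_{U_s|X_sT}$, defined arbitrarily at inputs of probability zero. We have

$$
\begin{aligned}
\log\frac{dQ}\delta&\ge D\big(P_{X_s^n|c_s}\|P_{X_s}^n\big)\\
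&=\Big[\sum_tH(X_{s,t}|c_s)-H(X_s^n|c_s)\Big]+\sum_tD\big(P_{X_{s,t}|c_s}\|P_{X_s}\big),
\end{aligned}\tag{20}
$$

and both terms on the last line are nonnegative. By Pinsker's inequality, $\tilde P$ is within total variation $o(1)$ of the strategy's law of $(T,X_s,U_s)$ given $c_s$.

*Rates.* By the chain rule and (20),

$$
\begin{aligned}
nI_{\tilde P}(U_{s,0};X_s|T)&=\sum_tH(X_{s,t}|c_s)-H(X_s^n|\mathsf M_{s,0},c_s)\le H(\mathsf M_{s,0}|c_s)+\log\frac{dQ}\delta,\\
nI_{\tilde P}(U_{s,i};X_s|U_{s,0},T)&=I(\mathsf M_{s,i};X_s^n|\mathsf M_{s,0},c_s)\le H(\mathsf M_{s,i}|c_s).
\end{aligned}
$$

Both informations on the left are differences of conditional entropies of $X_s$. If two pmfs are at $\ell_1$-distance $\tau\le1$, their values of $H(A|B)$ differ by at most $4\tau\log|\mathcal A|+2h_b(\tau)$, whatever the alphabet of $B$ [19]. Passing from $\tilde P$ to the strategy therefore changes these informations by $o(1)$. This proves (8).

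*Exponents.* Fix $c$ with no rare label in $\mathcal N_i$. The event $\{C=c\}$ is a product set, so the sequences $X_s^n$ remain independent given it. Hence the conditional law of

$$\big(T,(X_{s,T},U_s)_{s\in\mathcal N_i},Y_{i,T}\big)$$

factorizes as in Definition 2, with $P_{X_{s,T}|T,c_s}$ in place of $P_{X_s}$. It is thus within total variation $o(1)$ of the strategy's law given $c$.

The pmf $q_T$ is a function $q(\cdot|T,V_i)$ of $(T,V_i)$. We set it equal to $P_Y$ where it is undefined. The function $\log(\delta+q(Y_i|T,V_i)/P_Y(Y_i))$ is bounded by $b$ in absolute value, and it has mean $\bar F_i(c)$ under the first of the two laws. Under the second, its mean is at most $e_i(c)+\log(1+\delta)$ by Gibbs' inequality, because $(q+\delta P_Y)/(1+\delta)$ is a conditional pmf. Hence

$$e_i(c)\ge\bar F_i(c)-2\delta-o(1).$$

Combining this with (19) and the bound on rare labels proves (9). ∎

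## Appendix C: Proof of Corollary 1

By Theorem 2 it suffices to evaluate $\mathcal L(G)$. The arguments are standard for the local lemma; see [12], [13], and, for events on two variables, [20]. We include them for completeness.

*Part b).* Suppose that all $x_s<1$. Take variables and events as in Definition 3, with all values of positive probability. Call a value of $C_s$ *blocked* if no assignment to the descendants of $s$ completes it so as to avoid all events below $s$. We show by induction that the blocked values have probability at most $x_s$.

For each blocked value there is a child $i$ of $s$ such that $E_i$ occurs whenever $C_s$ takes this value and the children of $i$ take unblocked values. By independence and the induction hypothesis, the values associated with $i$ have probability at most $y_i$. Summing over $i$ gives the claim. The root therefore has an unblocked value, and $\boldsymbol\epsilon\in\mathcal L(G)$.

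Otherwise, let $s^*$ be a lowest sensor with $x_{s^*}\ge1$. Let it point to its child $i$ with probability $y_i/x_{s^*}$. Independently, let each sensor $s$ below $s^*$ point to its child $i$ with probability $y_i$, and to its parent with probability $1-x_s$. For $i$ below $s^*$, let $E_i$ be the event that all sensors in $\mathcal N_i$ point to $i$. Let the other events be empty. By (7), $\Pr[E_i]\le\epsilon_i$.

Follow the pointer of $s^*$ to a center. Either its event occurs, or one of its children points further down and we continue from there. The tree is finite, so some event always occurs.

*Part a).* This is b) for a star.

*Part c).* Root the line at sensor $K-1$. The condition in b) is equivalent to $z_1,\dots,z_K<1$, where $z_0=0$ and $z_j=\epsilon/(1-z_{j-1})$. For $\epsilon=1/(4\cos^2\varphi)$ with $0<\varphi<\pi/3$, induction gives

$$1-z_j=\frac{\sin((j+2)\varphi)}{2\cos\varphi\,\sin((j+1)\varphi)} .$$

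So the condition is $(K+2)\varphi<\pi$. The case $\epsilon\le1/4$ follows by monotonicity.

*Part d).* Form a vertex-weighted tripartite graph on the values of $C_1,C_2,C_3$, joining two values when they avoid the corresponding event. Avoiding all three events means finding a triangle. By [21] (see also [20, Lemma 2.6]), edge densities $\rho_1,\rho_2,\rho_3$ force a triangle if $\rho_j\rho_l+\rho_i>1$ whenever $\{i,j,l\}=\{1,2,3\}$. Otherwise, some triangle-free weighted graph has these densities. The condition is monotone in the densities, so we may take $\rho_i=1-\epsilon_i$.

*Part e).* Let $\epsilon\le\epsilon^*=\epsilon^*(d,\Delta)$. For a set $\mathcal V$ of sensors, let $\Phi(\mathcal V)$ be the probability that no $E_i$ with $\mathcal N_i\subseteq\mathcal V$ occurs. We prove two statements by induction on $|\mathcal V|$:

- $\Phi(\mathcal V)>0$;
- $\Phi(\mathcal V)>(1-1/d)\,\Phi(\mathcal V\setminus\{s\})$ if $s\in\mathcal V$ and at most $\Delta-1$ centers satisfy $s\in\mathcal N_i\subseteq\mathcal V$.

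By independence,

$$\Phi(\mathcal V)\ge\Phi(\mathcal V\setminus\{s\})-\epsilon^*\sum_{i:\,s\in\mathcal N_i\subseteq\mathcal V}\Phi(\mathcal V\setminus\mathcal N_i).\tag{21}$$

Remove the other sensors of $\mathcal N_i$ from $\mathcal V\setminus\{s\}$ one at a time. Center $i$ no longer counts, so the second statement applies at each of these at most $d-1$ steps. Hence

$$\epsilon^*\Phi(\mathcal V\setminus\mathcal N_i)<\epsilon^*\Big(\frac d{d-1}\Big)^{d-1}\Phi(\mathcal V\setminus\{s\})=\frac{\Phi(\mathcal V\setminus\{s\})}{d(\Delta-1)} .$$

With at most $\Delta-1$ terms, (21) gives the second statement. With at most $\Delta\le d(\Delta-1)$ terms, it gives the first. Taking $\mathcal V=[S]$ proves sufficiency.

For $\epsilon>\epsilon^*$, take a tree whose leaves are sensors of equal depth. Every other sensor has $\Delta-1$ children, and every center has $d-1$ children. Recursion (7) iterates the increasing map $x\mapsto(\Delta-1)\epsilon/(1-x)^{d-1}$ from $x=0$. This map has no fixed point in $[0,1)$, because $x(1-x)^{d-1}\le(d-1)^{d-1}/d^d$ there, and it diverges as $x\uparrow1$. The iterates therefore reach a value of at least one. By b), the thresholds lie outside $\mathcal L(G)$ for a sufficiently deep tree. ∎

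## Appendix D: Proof of Proposition 1

Choose a spanning tree of $G$ and place an independent uniform bit on each of its edges. Under $\mathcal H=0$, every terminal observes the bits on its tree edges. All sensors also observe one further independent uniform bit, which is the same for all of them. Let $R_{s,0}$ be the tree degree of $s$ minus one, and let the individual rates be zero. The tree has $K+S-1$ edges, so $\sum_sR_{s,0}=K-1$.

Let $\mathsf M$ be the tuple of all messages. The data-processing inequality for divergence gives $(1-\alpha_{i,n})\log(1/\beta_{i,n})\le I(\mathsf M;Y_i^n)+1$. The $Y_i^n$ are independent, so with vanishing type-I errors

$$\sum_i\theta_i\le\limsup_{n\to\infty}\frac1n\sum_iI(\mathsf M;Y_i^n)\le\limsup_{n\to\infty}\frac1nH(\mathsf M)\le K-1.\tag{22}$$

Now choose a pmf $\sigma$ on $[K]$ with $\sigma_i\le\epsilon_i$. From their shared bits, the sensors select a center $i^*$ whose law converges to $\sigma$. Each sensor announces $i^*$ and sends the bit sequences of all its tree edges, except the edge leading toward $i^*$.

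Center $i^*$ declares $1$. Every other center receives the sequence of the first edge on its own path to $i^*$. It declares $0$ if and only if this sequence matches its observation. Then $\alpha_{i,n}\to\sigma_i$ and $\beta_{i,n}\le2^{-n}$. Thus $(1,\dots,1)\in\mathcal E^*_{\rm fix}(\mathbf R,\boldsymbol\epsilon)$, and this vector violates (22). ∎

## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[2] C. Tian and J. Chen, "Successive refinement for hypothesis testing and lossless one-helper problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[3] D. Cao, L. Zhou, and V. Y. F. Tan, "Strong converse for hypothesis testing against independence over a two-hop network," arXiv:1808.05366, 2018.

[4] M. Hamad, M. Wigger, and M. Sarkiss, "Strong converses using typical changes of measures and asymptotic Markov chains," arXiv:2301.06289, 2023.

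[5] M. Hamad, M. Sarkiss, and M. Wigger, "Benefits of rate-sharing for distributed hypothesis testing," arXiv:2202.02282, 2022.

[6] M. Wigger and R. Timo, "Testing against independence with multiple decision centers," in *Proc. SPCOM*, 2016.

[7] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 3, 2020.

[8] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[9] W. Zhao and L. Lai, "Distributed testing against independence with multiple terminals," in *Proc. Allerton Conf.*, 2014.

[10] M. Hamad, M. Wigger, and M. Sarkiss, "Cooperative multi-sensor detection under variable-length coding," arXiv:2010.09616, 2020.

[11] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*. North-Holland, 1975.

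[12] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, vol. 5, no. 3, 1985.

[13] K. He, L. Li, X. Liu, Y. Wang, and M. Xia, "Variable version Lovász local lemma: Beyond Shearer's bound," in *Proc. FOCS*, 2017; arXiv:1709.05143.

[14] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, no. 2, 1999.

[16] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, no. 3, 1981.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[18] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, 1987.

[19] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, no. 5, 2004.

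[20] P. Csikvári and Z. L. Nagy, "The density Turán problem," *Combin. Probab. Comput.*, vol. 21, no. 4, 2012; arXiv:1407.7873.

[21] A. Bondy, J. Shen, S. Thomassé, and C. Thomassen, "Density conditions for triangles in multipartite graphs," *Combinatorica*, vol. 26, no. 2, 2006.
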